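# Energy Trapping in Aggregated Models of 1D Nonlinear Port-Hamiltonian Systems, and a Discretization That Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that interconnecting identical lossless elements can destroy the boundary stability and observability estimates of a nonlinear port-Hamiltonian system, even when the element preserves them in the linear case. We construct one smooth Hamiltonian, arbitrarily close to quadratic, for which every gyrator-free lossless two-port element with piecewise polynomial shape functions traps energy on fine uniform meshes. The aggregated models are then neither observable nor exponentially input-to-state stable with mesh-independent constants. We also show that a single element of increasing order has both properties, at all amplitudes and with explicit constants, when the Hessian of the energy density is bounded above and below and the density has a Lipschitz dependence on position.

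## 1. Introduction

A lumped model of a distributed parameter system is useful for control when the estimates on which a design rests remain valid as the model is refined. For port-Hamiltonian systems [1], the established route is to build a lossless element that reproduces the Dirac structure and the Hamiltonian on one cell, and to interconnect $N$ copies of it [2]. Van Huijgevoort, Weiland and Zwart [3] carry this out for nonlinear systems on an interval, with the aim of retaining their passivity and energy distribution properties. They leave the behavior as $N\to\infty$ open.

For linear systems this limit is well understood. Banks, Ito and Wang [4] found that standard schemes lose the decay rate of a boundary damped wave equation, while mixed and polynomial schemes keep it. The mixed element is uniformly observable on uniform [5] and nonuniform [6] meshes. Mora and Morris [7] prove its uniform exponential stability for a class of linear port-Hamiltonian systems with variable coefficients. The recent paper [8] characterizes the cells that are uniformly observable on all meshes, and shows that a cell which fails has a band edge or a trapped mode. In the linear theory, therefore, it suffices to choose the right element.

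Much less is known for nonlinear systems. Mesh-uniform decay has been proved for small solutions of the Korteweg–de Vries equation [9]. Simulations of nonlinear lattices show slow boundary relaxation caused by breathers [10], whose frequencies lie outside the linear spectrum. That mechanism says nothing about the mixed element, whose linear spectrum has no gap.

This paper shows that for nonlinear systems there is no right element, in a class that contains those of [2] and [3], and it gives an alternative. We prove the following.

1. There is one smooth, nearly quadratic energy density for which every gyrator-free lossless two-port element with piecewise polynomial shape functions traps energy on uniform meshes (Theorem 1). Uniform observability and uniform exponential input-to-state stability both fail, already at arbitrarily small amplitude.
2. For each such element, this failure is generic in the $C^2$ topology among uniformly convex capacitor laws with bounded second derivative (Corollary 1).
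3. Under assumption (2) below, a single element of increasing order has both properties for all data, with constants independent of the order (Theorem 2). It converges to smooth solutions at a spectral rate (Proposition 7).

The new mechanism behind Theorem 1 is that a nonlinearity can pin the nodes of a standing wave to the mesh. The envelope of the wave then follows a planar Hamiltonian flow, and we show that the nonlinearity can always be chosen so that the envelope is large in the interior and small at both ends. Theorem 2 rests on a multiplier inequality that survives discretization for nonlinear densities. Envelope equations [11], relative energy [12] and multipliers [13] are classical tools.

Section 2 states the problem and Section 3 describes the lumped models. Sections 4 and 5 treat refinement of the mesh and of the element, respectively. Section 6 gives an example and Section 7 concludes. The result on planar flows is proved in Appendix A.

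## 2. Problem formulation

On $Z=[0,1]$, consider the nonlinear transmission line with state $x=(p,q)$,

$$
\partial_t p=-\partial_z V,\qquad \partial_t q=-\partial_z I,\qquad (I,V)=\nabla\mathcal H(z,x),\tag{1}
$$

and Hamiltonian $H(x)=\int_Z\mathcal H(z,x)\,dz$. The gradient is taken in $x$. We assume that $\mathcal H$ is $C^2$, that $\mathcal H$ and $\nabla \mathcal H$ vanish at $x=0$, and that

$$
\mu\preceq\nabla^2\mathcal H\preceq\Lambda,\qquad |\partial_z\mathcal H|\le\tfrac12\lambda\mu|x|^2\tag{2}
$$

for constants $0<\mu\le\Lambda$ and $\lambda\ge0$.

The boundary port variables are $\beta=(V(0),I(0),V(1),I(1))$. Both ends are terminated by a unit resistor and a source, so the input is

$$
w=w(\beta):=\big(V(0)+I(0),\ I(1)-V(1)\big).
$$

The power balance reads

$$
\dot H=V(0)I(0)-V(1)I(1)=\tfrac12\big(|w|^2-|\beta|^2\big).\tag{3}
$$

Since $|w|^2\le2|\beta|^2$, it gives $|\dot H|\le\frac12|\beta|^2$. We write $H(t)$ for the energy along a trajectory.

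Consider a sequence of lumped models with the same ports. The first two requirements below are those of [3], in the form needed here. The other two concern the sequence as a whole.

- **Requirement 1.** Each model is defined by a constant Dirac structure, so that (3) holds.
- **Requirement 2.** Its Hamiltonian is the restriction of $H$ to a finite dimensional space of energy variables.
- **Requirement 3.** There are $C,\alpha>0$ such that all trajectories of all the models satisfy
$$H(t)\le Ce^{-\alpha t}H(0)+C\sup_{[0,t]}|w|^2 .$$
- **Requirement 4.** There are $C,T>0$ such that all trajectories of all the models satisfy
$$H(0)\le C\int_0^T|\beta|^2\,dt .$$

Classical solutions of (1) satisfy both estimates, as Theorem 2 will show. The problem is to decide whether a discretization can meet all four requirements.

**Definition 1.** A sequence of models *traps energy* if for all $R,T>0$ one of them has a trajectory on $[0,T]$ with

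$$
H(0)>R\Big(\sup_{[0,T]}|w|^2+\int_0^T|\beta|^2\,dt\Big).\tag{4}
$$

Trapping clearly violates Requirement 4. For $R\ge1$, (3) and (4) give $H(T)\ge\frac12H(0)$. Requirement 3 would then imply $\frac12\le Ce^{-\alpha T}+C/R$, which is false for large $R$ and $T$. So trapping violates Requirement 3 as well.

## 3. Lumped models in state space coordinates

### 3.1 Elements and aggregated models

**Definition 2.** An *element* consists of two nonempty finite orthonormal families of piecewise polynomials in $L^2(0,1)$, collected in vectors $\phi^p$ and $\phi^q$, together with a real matrix $M$, real vectors $b,c$ of compatible sizes, and a number $d$.

Let $\mathcal H$ be independent of $z$, and divide $Z$ into $N$ equal cells. On cell $n$ the energy variables are $p_n\cdot\phi^p$ and $q_n\cdot\phi^q$, evaluated at $Nz-n+1$. Requirement 2 then gives

$$
H=\frac1N\sum_{n=1}^NH_0(p_n,q_n),\qquad H_0(p,q)=\int_0^1\mathcal H(p\cdot\phi^p,q\cdot\phi^q)\,dz .
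$$

With efforts $(e_n^p,e_n^q)=\nabla H_0(p_n,q_n)$, the *aggregated model* $\Sigma_N$ is

$$
\begin{aligned}
N^{-1}\dot p_n&=-Me^q_n+bV_{n-1},& V_n&=c\cdot e_n^q+dV_{n-1},\\
N^{-1}\dot q_n&=M^\top e^p_n-cI_n,& I_{n-1}&=b\cdot e_n^p+dI_n ,
\end{aligned}\tag{5}
$$

and $\beta=(V_0,I_0,V_N,I_N)$. Cell $n$ absorbs the power $V_{n-1}I_{n-1}-V_nI_n$, so (3) holds. The termination conditions determine $(V_0,I_N)$ through a linear system with determinant $1+d^{2N}$. Hence $\Sigma_N$ is an ordinary differential equation with a globally Lipschitz right-hand side.

Equations (5) describe every lossless two-port with inputs $V_{n-1},I_n$ that has no gyrators. By this we mean that $\dot p_n,V_n$ depend only on voltages and $\dot q_n,I_{n-1}$ only on currents. The class contains the LC ladder and the elements of [2], [3] and [14]. It also contains Hamiltonians evaluated by a positive quadrature rule, which amounts to taking piecewise constant shape functions. We assume neither consistency nor a bound on the order.

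### 3.2 A comparison identity

All models in this paper have a finite dimensional state space $X\subset L^\infty(Z)^2$. We give it the $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Then $\nabla H(x)$ is the orthogonal projection of $\nabla\mathcal H(\cdot,x)$ onto $X$. Trajectories are defined by $(\dot x,\nabla H(x),\beta)\in\mathcal D$, where $\mathcal D$ is a linear space whose members $(f,e,\beta)$ satisfy $\langle e,f\rangle=\frac12(|w(\beta)|^2-|\beta|^2)$.

**Proposition 1.** Let $x$ be a trajectory with port variables $\beta$. Let $\bar x$ and $r$ be absolutely continuous functions with

$$
(\dot{\bar x}-f,\ \nabla H(\bar x)+r,\ \bar\beta)\in\mathcal D,\qquad w(\bar\beta)=w(\beta).
$$

Put $\xi=x-\bar x$ and $\mathcal E=H(x)-H(\bar x)-\langle\nabla H(\bar x)+r,\xi\rangle$. Then

$$
\begin{aligned}
\dot{\mathcal E}+\tfrac12|\beta-\bar\beta|^2={}&-\langle\dot r,\xi\rangle-\langle f,\nabla H(x)-\nabla H(\bar x)-r\rangle\\
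&+\langle\dot{\bar x},\nabla H(x)-\nabla H(\bar x)-\nabla^2H(\bar x)\xi\rangle .
\end{aligned}\tag{6}
$$

**Proof.** Differentiation gives

$$
\dot{\mathcal E}=\langle\nabla H(x)-\nabla H(\bar x)-r,\dot\xi\rangle-\langle\dot r,\xi\rangle+\langle\dot{\bar x},\nabla H(x)-\nabla H(\bar x)-\nabla^2H(\bar x)\xi\rangle .
$$

The difference of the two triples lies in $\mathcal D$ and has zero input. Therefore $\langle\nabla H(x)-\nabla H(\bar x)-r,\dot\xi+f\rangle=-\frac12|\beta-\bar\beta|^2$, and (6) follows. ∎

## 4. Refinement of the mesh

In this section $\mathcal H=\frac12p^2+\mathcal H_q(q)$, so the inductance is linear and the capacitance is nonlinear. Except in Corollary 1, $\mathcal H_q$ is even. The *amplitude* of a trajectory is $\sup_{z,t}|x|$.

### 4.1 Reduction of the element

For an element with $d\ne1$, define

$$
\kappa=\frac1{1-d},\qquad A=M-\kappa bc^\top,\qquad B=\kappa^2bc^\top .
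$$

Call the element *reduced* if $d\neq1$ and $A\ne0$.

**Proposition 2.** For every element, one of the following holds.

1. Every $\Sigma_N$ has nonzero equilibria of arbitrarily small amplitude with $\beta=0$.
2. Up to the signs of its variables, $\Sigma_{3N}$ is the aggregated model on $N$ cells of a fixed reduced element.

**Proof.** Suppose that $M=0$ and $bc^\top=0$. If $b=0$, take $q_n=0$ and any constant $p_n$. If $c=0$, exchange the roles of $p$ and $q$. This gives the first alternative.

Otherwise, first arrange that $d\ne1$. Multiply $(p_n,q_n)$ by $(-1)^n$ and $(V_n,I_n)$ by $(-1)^{n+1}$. Since $\mathcal H$ is even, this replaces $(c,d)$ by $(-c,-d)$ and leaves $H$, $|w|$ and $|\beta|$ unchanged.

Next merge three consecutive cells into one and renormalize the shape functions. Eliminating the two interior ports gives an element with data $(3M_3,\sqrt3\,b_3,\sqrt3\,c_3,d^3)$, where

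$$
M_3=\begin{bmatrix}M&0&0\\-bc^\top&M&0\\-d\,bc^\top&-bc^\top&M\end{bmatrix},\quad
b_3=\begin{bmatrix}b\\ db\\ d^2b\end{bmatrix},\quad
c_3=\begin{bmatrix}d^2c\\ dc\\ c\end{bmatrix}.
$$

The upper right block of its matrix $A$ is $-3bc^\top/(1-d^3)$. If this block vanishes, then $A=3\operatorname{diag}(M,M,M)\ne0$. ∎

### 4.2 Envelopes of standing waves

Fix a reduced element and set

$$
\omega=\|A\|>0,\qquad \mathcal N=\ker(A^\top A-\omega^2),\qquad \Omega(\eta,\eta')=B\eta\cdot A\eta'-A\eta\cdot B\eta' .
$$

Here $\|A\|$ is the spectral norm. It is the highest frequency of the linear element closed into a ring, so none of its higher harmonics can resonate.

For a smooth even function $G$, define

$$
\bar G(u)=\frac1{2\pi}\int_0^{2\pi}G(u\cos\tau)\,d\tau,\qquad K(Q)=\int_0^1\bar G(Q\cdot\phi^q)\,dz .
$$

The *envelope equation* for $Q:\mathbb R\to\mathcal N$ is

$$
\Omega(\eta,Q'(y))=2\omega^2\,dK(Q(y))\,\eta\qquad\text{for all }\eta\in\mathcal N .\tag{7}
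$$

**Proposition 3.** Let $Q$ be a smooth solution of (7), and let $L,T>0$. Let $\delta$ run through a positive sequence that tends to $0$. Suppose that $\mathcal H_q^\delta$ is smooth and even, that $\mathcal H^\delta_q(0)=0$ and $\frac12\le(\mathcal H_q^\delta)''\le\frac32$, and that

$$
\mathcal H_q^\delta(u)=\tfrac12u^2+\delta G(u)+O(\delta^2)\quad\text{in } C^3 \text{ on every bounded interval.}
$$

Then for $N=\lfloor L/\delta\rfloor$ and small $\delta$, the model $\Sigma_N$ with this density has a trajectory on $[0,T]$ with smooth input and amplitude $O(1)$ such that

$$
\begin{aligned}
H(0)&=\frac1{2L}\int_0^L|Q|^2\,dy+o(1),\\
\sup_{[0,T]}|w|^2+\int_0^T|\beta|^2\,dt&\le C_0(1+T)\big(|Q(0)|^2+|Q(L)|^2\big)+o(1),
\end{aligned}
$$

where $C_0=2\kappa^2(|b|^2+|c|^2)$.

**Proof.** *Step 1: the corrector.* Put

$$
\mathcal A=\begin{bmatrix}0&-A\\A^\top&0\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix},\qquad
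g(q)=\int_0^1G'(q\cdot\phi^q)\,\phi^q\,dz .
$$

The solutions of $\partial_\tau x=\mathcal Ax$ with frequency $\omega$ are spanned by

$$
X_\eta=(-\omega^{-1}A\eta\sin\omega\tau,\ \eta\cos\omega\tau),\qquad
Y_\eta=(\omega^{-1}A\eta\cos\omega\tau,\ \eta\sin\omega\tau),\qquad \eta\in\mathcal N .
$$

Let $x^0(y,\tau)=(p^0,q^0)=X_{Q(y)}(\tau)$. We look for a periodic solution of

$$
\partial_\tau x^1-\mathcal Ax^1=F:=\mathcal A\,(0,g(q^0))-\mathcal B\,\partial_yx^0 .\tag{8}
$$

Explicitly,

$$
F=\big(-Ag(Q\cos\omega\tau)-BQ'\cos\omega\tau,\ \ \omega^{-1}B^\top AQ'\sin\omega\tau\big).
$$

Since $g$ is odd, $F$ contains only odd harmonics $e^{ij\omega\tau}$. The matrix $\mathcal A$ is skew-symmetric with norm $\omega$, so $(ij\omega-\mathcal A)^{-1}$ is uniformly bounded for $|j|\ge3$.

For $j=\pm1$, we need $F$ to be orthogonal over a period to every $X_\eta$ and $Y_\eta$. The mean of $F\cdot X_\eta$ vanishes by parity in $\tau$. Using $A^\top A\eta=\omega^2\eta$, the mean of $F\cdot Y_\eta$ equals

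$$
-\omega\,dK(Q)\eta+\frac1{2\omega}\Omega(\eta,Q'),
$$

which vanishes by (7). Hence (8) has a solution $x^1$ that is smooth in $(y,\tau)$ and periodic in $\tau$.

Set $\tilde x=x^0+\delta x^1$ and $\tilde e=\tilde x+\delta(0,g(q^0))$. Then

$$
\partial_\tau\tilde x=\mathcal A\tilde e-\delta\mathcal B\,\partial_y\tilde e+O(\delta^2),\qquad \tilde e=\nabla H_0(\tilde x)+O(\delta^2).\tag{9}
$$

In this step and the next, the error terms and their first $\tau$-derivatives are bounded uniformly in $\tau\in\mathbb R$ and $y\in[-1,L+1]$.

*Step 2: the port variables.* Let $y_n=n\delta$ and

$$
u^q=\kappa\tilde e^q-\delta\kappa^2\partial_y\tilde e^q,\qquad u^p=\kappa\tilde e^p+\delta\kappa^2\partial_y\tilde e^p .
$$

Define

$$
\begin{aligned}
\bar V_{n-1}&=c\cdot u^q(y_n),&\bar e_n^q&=u^q(y_{n+1})-d\,u^q(y_n),\\
\bar I_n&=b\cdot u^p(y_n),&\bar e^p_n&=u^p(y_{n-1})-d\,u^p(y_n).
\end{aligned}
$$

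These variables satisfy the two algebraic equations in (5) exactly. Taylor's formula gives $\bar e_n=\tilde e(y_n)+O(\delta^2)$, and therefore

$$
\big(-M\bar e^q_n+b\bar V_{n-1},\ M^\top\bar e_n^p-c\bar I_n\big)=\big(\mathcal A\tilde e-\delta\mathcal B\,\partial_y\tilde e\big)(y_n)+O(\delta^2).
$$

Now put $\tau=Nt$ and $\bar x_n(t)=\tilde x(y_n,Nt)$. By (9), the inclusion in Proposition 1 holds with

$$
\|r\|=O(\delta^2),\qquad\|\dot r\|+\|f\|=O(N\delta^2)=O(\delta).
$$

Since $|AQ|=\omega|Q|$ on $\mathcal N$, we also have

$$
|\bar\beta|^2\le\tfrac12C_0\big(|Q(0)|^2+|Q(L)|^2\big)+o(1).\tag{10}
$$

*Step 3: the true trajectory.* Let $x$ be the trajectory with $x(0)=\bar x(0)$ and input $w(\bar\beta)$, and let $\xi=x-\bar x$. We have $\|\dot{\bar x}\|_\infty=O(N)$, while $(\mathcal H_q^\delta)'''=O(\delta)$ on bounded intervals. As long as $\|\xi\|_\infty\le1$, the last term of (6) is thus $O(\|\xi\|^2)$. This gives

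$$
\dot{\mathcal E}+\tfrac12|\beta-\bar\beta|^2\le C(\|\xi\|^2+\delta^2),\qquad \mathcal E\ge\tfrac18\|\xi\|^2-C\delta^4,\qquad\mathcal E(0)=0 .
$$

By Gronwall's inequality,

$$
\|\xi(t)\|^2+\int_0^t|\beta-\bar\beta|^2\,ds\le C\delta^2 .
$$

Consequently $\|\xi\|_\infty^2\le CN\|\xi\|^2\le C\delta$. For small $\delta$ the restriction $\|\xi\|_\infty\le1$ therefore holds on all of $[0,T]$. The bound on the ports follows from (10). Finally, $H(0)=\frac1{2N}\sum_n|Q(y_n)|^2+o(1)$, which is a Riemann sum. ∎

### 4.3 Localized envelopes

The next result is the geometric core of the argument. Let $J$ denote the rotation of $\mathbb R^2$ by a right angle.

**Proposition 4.** Let $\gamma:[0,1]\to\mathbb R^2$ be piecewise polynomial, with components that are orthonormal in $L^2$. For every $R>0$ there is a smooth even function $S$ such that the system

$$
v'=J\nabla K(v),\qquad K(v)=\int_0^1S(v\cdot\gamma(z))\,dz,
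$$

has a periodic solution on which the mean of $|v|^2$ exceeds $R|v(0)|^2$.

**Proof.** See Appendix A. ∎

Fix a countable set $\mathcal G$ that contains $0$ and is dense, in the $C^1$ norm, among the even functions in $C_c^\infty(\mathbb R\setminus\{0\})$. This set does not depend on the element.

**Proposition 5.** For every reduced element and every $R>0$, there are $G\in\mathcal G$, a smooth solution $Q$ of (7) and $L>0$ such that

$$
\frac1L\int_0^L|Q|^2\,dy>R\big(|Q(0)|^2+|Q(L)|^2\big).\tag{11}
$$

**Proof.** If $\Omega$ has a null vector $\eta_0\ne0$ on $\mathcal N$, take $G=0$, $Q(y)=\eta_0\sin y$ and $L=\pi$.

Otherwise $\dim\mathcal N=2$, because $\Omega$ is a multiple of the wedge product of the linear forms $c\cdot\eta$ and $b\cdot A\eta$. Choose an orthonormal basis $\eta_1,\eta_2$ of $\mathcal N$ and put $\gamma=(\eta_1\cdot\phi^q,\eta_2\cdot\phi^q)$. After multiplying $y$ by a nonzero constant, (7) is the system of Proposition 4 with $S=\bar G$. That proposition, with $L$ a period, gives (11) for some smooth even $S$ in place of $\bar G$.

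It remains to approximate $S$, up to a constant, in $C^1_{\rm loc}$ by functions $\bar G$ with $G\in\mathcal G$. The map $G\mapsto\bar G$ is continuous in $C^1_{\rm loc}$ and maps the even polynomials onto themselves. The even polynomials are dense in $C^1_{\rm loc}$ among smooth even functions. An even polynomial without constant term is a $C^1_{\rm loc}$ limit of members of $\mathcal G$. So the approximation is possible.

The strict inequality (11) persists by continuous dependence on the vector field. For $G\in\mathcal G$ the vector field is bounded, so the solution is global. ∎

### 4.4 One Hamiltonian for all elements

**Theorem 1.** Let $\epsilon>0$ and $\ell\in\mathbb N$. There is an even function $\mathcal H_q\in C^\infty(\mathbb R)$ with $\mathcal H_q(0)=0$ and the following properties.

1. The difference $\mathcal H_q(u)-\frac12u^2$ is supported in $[-1,1]$ and has $C^\ell$ norm at most $\epsilon$. Moreover, $\frac12\le\mathcal H_q''\le\frac32$.
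2. For the density $\frac12p^2+\mathcal H_q(q)$ and for **every** element in the sense of Definition 2, the aggregated models $\Sigma_N$ on uniform meshes trap energy. The trajectories in (4) can be taken with arbitrarily large $N$ and arbitrarily small amplitude.

In particular, no such element meets Requirement 3 or Requirement 4 for this system.

**Proof.** We may assume that $\ell\ge2$ and $\epsilon\le\frac12$. Let $(G_j)_{j\ge1}$ list every member of $\mathcal G$ infinitely often, and set

$$
\mathcal H_q(u)=\tfrac12u^2+\sum_{j\ge1}U_j(u),\qquad U_j(u)=\delta_j a_j^2\,G_j(u/a_j).
$$

The numbers $a_j,\delta_j\in(0,1/j)$ are chosen inductively.

- First take $a_j$ so small that $G_j(\cdot/a_j)$ is supported in $[-1,1]$ and $U_i(a_ju)=0$ for all $i<j$ and $|u|\le j$. This is possible because each $U_i$ vanishes near $0$.
- Then take $\delta_j$ so small that $\|U_j\|_{C^{\ell+j}}\le2^{-j}\epsilon$ and $\|a_i^{-2}U_j(a_i\,\cdot)\|_{C^3}\le2^{-j}\delta_i^2$ for all $i<j$.

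The series converges in $C^\infty$ and the first property holds. Moreover,

$$
a_j^{-2}\mathcal H_q(a_ju)=\tfrac12u^2+\delta_jG_j(u)+\delta_j^2\rho_j(u),\qquad\|\rho_j\|_{C^3[-j,j]}\le1.\tag{12}
$$

Now fix an element and $R,T>0$. By Proposition 2 we may assume that the element is reduced. Proposition 5 provides $G,Q,L$ that satisfy (11) with $R$ replaced by $2C_0(1+T)R+1$.

Along the indices $j$ with $G_j=G$, the densities (12) satisfy the hypotheses of Proposition 3. For all large such $j$ we obtain a trajectory that satisfies (4) and has amplitude $O(1)$. Multiplying it by $a_j$ gives a trajectory for the density $\frac12p^2+\mathcal H_q(q)$, and both sides of (4) are multiplied by $a_j^2$. Since $a_j\to0$ and $N\to\infty$, the second property follows. ∎

Such densities are not exceptional. Let $\mathcal C$ be the set of $C^2$ functions $\mathcal H_q$ with $\mathcal H_q(0)=\mathcal H_q'(0)=0$ whose second derivative is bounded and has a positive infimum. The supremum norm of the second derivative makes $\mathcal C$ a Baire space.

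**Corollary 1.** For each element, the functions $\mathcal H_q\in\mathcal C$ for which the aggregated models trap energy form a dense $G_\delta$ subset of $\mathcal C$.

**Proof.** The functions that admit a trajectory satisfying (4) with $R=T=n$ form an open set, by continuous dependence at fixed $N$, initial state and input. The set in question is the intersection of these open sets over $n\in\mathbb N$.

For density, take $\mathcal H_q\in\mathcal C$ with $\mathcal H_q''(0)=a^2$, and let $\mathcal H_*$ be the function of Theorem 1. By construction $\mathcal H_*''(0)=1$. An arbitrarily small change of $\mathcal H_q''$ near $0$ therefore makes $\mathcal H_q(u)=\mathcal H_*(au)$ in a neighborhood of $0$. In the variable $aq$, trajectories of small amplitude are then those of the element $(aM,b,ac,d)$ with the function $\mathcal H_*$. Theorem 1 applies to them. ∎

## 5. Refinement of the element

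We now use a single cell and increase its order. The density is any function satisfying the assumptions of Section 2. It may depend on $z$ and need not be decomposable.

### 5.1 Dirac structure and Hamiltonian

Define

$$
\zeta(z)=\frac{1-e^{-\lambda z}}\lambda,\qquad m(z)=\frac{\zeta(z)}{\zeta'(z)}=\frac{e^{\lambda z}-1}\lambda,
$$

with $\zeta=m=z$ if $\lambda=0$. Let $\mathcal Y_k$ be the space of polynomials of degree at most $k$ in $\zeta$, and let $\mathcal X_k=\{f':f\in\mathcal Y_k\}$.

The model $\Sigma^k$, $k\ge1$, has states $p,q\in\mathcal X_k$ and efforts $e=(I,V)\in\mathcal Y_k^2$. Its equations are

$$
\dot p=-V',\qquad\dot q=-I',\qquad\int_Z\psi\,\big(e-\nabla\mathcal H(z,x)\big)\,dz=0\quad\text{for all }\psi\in\mathcal X_k .\tag{13}
$$

The last condition determines each of $I$ and $V$ up to a multiple of the Legendre polynomial of degree $k$ on $[0,\zeta(1)]$. That polynomial has end values $(-1)^k$ and $1$. So the two multiples are uniquely fixed by $(V(0),I(1))$, and also by $w$.

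Since $\dot p,\dot q\in\mathcal X_k$, we have $\dot H=-\int_Z(IV)'\,dz$, which is (3). Thus $\Sigma^k$ is a lossless port-Hamiltonian system of order $2k$ in input-state-output form, and it meets Requirements 1 and 2. For $\lambda=0$ its Dirac structure is the pseudo-spectral one of Moulla, Lefèvre and Maschke [14].

### 5.2 Uniform estimates

**Proposition 6.** Along every trajectory of $\Sigma^k$, and along every classical solution of (1), the quantity $\Phi=\int_Zm\,p\,q\,dz$ satisfies

$$
|\Phi|\le\frac{m(1)}\mu H,\qquad\dot\Phi\ge\frac\mu\Lambda H-\frac{m(1)}{2\mu}|\beta|^2 .\tag{14}
$$

**Proof.** The first bound follows from $|pq|\le\frac12|x|^2\le\mathcal H/\mu$. Since $m(0)=0$, integration by parts gives

$$
\dot\Phi=-m(1)\,x(1)\cdot e(1)+\int_Z(mx)'\cdot e\,dz .
$$

Each component of $x$ has the form $\zeta'f(\zeta)$ with $\deg f<k$. Hence the components of $mx$ lie in $\mathcal Y_k$, and those of $(mx)'$ lie in $\mathcal X_k$. By (13) we may therefore replace $e$ by $\nabla\mathcal H(z,x)$ in the integral, with no error. For a solution of (1) the two are equal anyway.

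The chain rule and a second integration by parts give

$$
\dot\Phi=m(1)\big[\mathcal H-x\cdot e\big]_{z=1}+\int_Z\Big(m'\,(x\cdot\nabla\mathcal H-\mathcal H)-m\,\partial_z\mathcal H\Big)dz .
$$

The bracket is at least $\frac\mu2|x(1)|^2-x(1)\cdot e(1)\ge-|e(1)|^2/(2\mu)$. Convexity gives $x\cdot\nabla\mathcal H-\mathcal H\ge\frac\mu2|x|^2$. Since $m'=1+\lambda m$, assumption (2) shows that the integrand is at least $\frac\mu2|x|^2\ge\frac\mu\Lambda\mathcal H$. ∎

On several cells, this computation leaves the jumps of $\mathcal H-x\cdot e$ at the interfaces, and these have no sign. Theorem 1 shows that this defect cannot be repaired by a better proof.

**Theorem 2.** Assume (2) and put $\theta=\Lambda m(1)/\mu^2$. For every $k\ge1$, every initial state and every continuous input, the trajectory of $\Sigma^k$ satisfies

$$
H(t)\le3e^{-t/(3\theta)}H(0)+\int_0^te^{-(t-s)/(3\theta)}|w(s)|^2\,ds,\tag{15}
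$$

and, for $T>2\theta$,

$$
H(0)\le\frac{T+2\theta}{2(T-2\theta)}\int_0^T|\beta|^2\,dt .\tag{16}
$$

Hence the models $\Sigma^k$ meet Requirements 1–4. Classical solutions of (1) satisfy the same two estimates.

**Proof.** Let $\mathcal L=H-\mu\Phi/(2m(1))$. By (3) and (14), $\frac12H\le\mathcal L\le\frac32H$ and

$$
\dot{\mathcal L}\le\tfrac12|w|^2-\tfrac14|\beta|^2-\frac H{2\theta}\le\tfrac12|w|^2-\frac{\mathcal L}{3\theta}.
$$

This gives (15).

For (16), let $P=\int_0^T|\beta|^2\,dt$, so that $|H(t)-H(0)|\le P/2$ on $[0,T]$. Integrating (14) gives

$$
T\big(H(0)-\tfrac12P\big)\le\int_0^TH\,dt\le\theta\big(H(0)+H(T)+\tfrac12P\big)\le\theta\big(2H(0)+P\big).
$$

Rearranging yields (16). ∎

### 5.3 Convergence

Write $W^s=W^{s,2}(Z)$ for the Sobolev space of integer order $s\ge1$. Let $\Pi$ be the projection onto $\mathcal X_k$ that preserves the integrals against $1,\zeta,\dots,\zeta^{k-1}$.

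**Proposition 7.** Assume in addition that the third derivatives of $\mathcal H$ in $x$ are bounded. Let $x^*$ solve (1) on $[0,T)$, $T\le\infty$, with efforts $e^*$. Suppose that $x^*$ and $e^*$ are bounded in $W^s$ and have time derivatives in $L^1(0,T;W^s)$. Then the trajectory $x$ of $\Sigma^k$ with the same input and $x(0)=\Pi x^*(0)$ satisfies

$$
\sup_{[0,T)}\|x-x^*\|\le Ck^{-s},
$$

with $C$ independent of $k$.

**Proof.** Use $\zeta$ as the spatial coordinate, $x/\zeta'$ as the state, and $\mathcal H/\zeta'$ as the density. This preserves (1), (13) and the existence of bounds on the second and third derivatives in $x$. We may thus assume that $\zeta=z$ and that $\Pi$ is the Legendre projection.

Put $\mathcal Iu=u(0)+\int_0^z\Pi u'$. This polynomial has the same end values as $u$. We use the standard estimates [15, Section 5.4]

$$
\|u-\Pi u\|+\|u-\mathcal Iu\|\le Ck^{-s}\|u\|_{W^s},\qquad\|\Pi u\|_\infty\le C\|u\|_{W^1}.
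$$

The function $\bar x=\Pi x^*$ satisfies the first two equations of (13) with efforts $\mathcal Ie^*$. So Proposition 1 applies with $f=0$ and

$$
r=\Pi\big(\mathcal Ie^*-e^*+\nabla\mathcal H(\cdot,x^*)-\nabla\mathcal H(\cdot,\bar x)\big).
$$

The estimates above give $\sup\|r\|+\int_0^T\|\dot r\|\,dt\le Ck^{-s}$ and $\int_0^T\|\dot{\bar x}\|_\infty\,dt\le C$. Let $n(t)=\sup_{[0,t]}\|x-\bar x\|$. Integration of (6) yields

$$
\tfrac\mu2n(t)^2\le Ck^{-s}n(t)+C\int_0^t\|\dot{\bar x}\|_\infty\,n^2\,dt' .
$$

Young's and Gronwall's inequalities give $n\le Ck^{-s}$. Since $\|\bar x-x^*\|\le Ck^{-s}$ as well, the claim follows. ∎

## 6. Example

The mixed element of [2] has constant shape functions, $M=b=c=2$ and $d=-1$. For the linear line it is the uniformly stable scheme studied in [4]–[7]. Merging three cells as in Proposition 2 gives

$$
A=6\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},\qquad B=3\begin{bmatrix}1&-1&1\\-1&1&-1\\1&-1&1\end{bmatrix},\qquad\omega=6\sqrt3 .
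$$

The space $\mathcal N$ consists of the vectors with zero sum, and $\Omega$ is nondegenerate on it. In polar coordinates $(\rho,\varphi)$ on $\mathcal N$,

$$
K=\frac13\sum_{j=0}^2\bar G\big(\sqrt2\,\rho\cos(\varphi-2\pi j/3)\big).
$$

For a quadratic $G$, the level curves of $K$ are circles and the envelope has constant size.

Now take $\bar G(u)=e^{-u^2}$. For large $\rho$, the function $K$ is close to $\frac13$ on the six rays where one of the three cells lies at a node of the standing wave. It is close to $0$ away from these rays. Its low level curves therefore have six long spikes, which close up when a small negative quadratic term is added to $\bar G$.

Along a spike the node stays in the same cell of every triple, while the wave in the other two cells grows linearly along the line and then decays again. This is the trapped wave.

## 7. Conclusions

Preserving the Dirac structure and the Hamiltonian does not suffice to preserve the boundary estimates of a nonlinear line under mesh refinement. One smooth, nearly linear line defeats every element of Definition 2 on uniform meshes, including those that are uniformly stable in the linear case. Raising the order of a single element preserves the estimates under assumption (2), at all amplitudes. The price is that the state matrices are dense.

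Theorem 1 concerns uniform meshes and gyrator-free two-ports, and its trapped trajectories are driven by a small input. It does not decide whether unforced trajectories can decay uniformly, or whether graded meshes, which help in the linear case [16], can prevent trapping. Its density is smooth but not analytic, and it would be of interest to know which polynomial densities trap energy. The estimates of Theorem 2 hold beyond the time at which (1) forms shocks, but we make no claim of convergence in that regime.

## Appendix A. Proof of Proposition 4

Split $[0,1]$ into finitely many closed intervals, called *pieces*, on each of which $\gamma$ is a polynomial. Each piece carries its own end values. Pieces on which $\gamma\equiv0$ only add a constant to $K$, and we discard them. By orthonormality, adding $\epsilon u^2$ to $S$ adds $\epsilon|v|^2$ to $K$. The symbols $c_0$ and $C$ denote positive constants that may change from line to line.

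### A.1 An area argument

Let $U\subset\mathbb R^2$ be a nonempty bounded open union of periodic orbits, each of which meets the disk $|v|\le r_0$. Put $\mathcal M=\int_U|v|^2\,dv$.

The flow preserves area, so $\mathcal M$ is also the integral over $U$ of the orbit mean of $|v|^2$. Comparison with a centered disk of the same area gives $\mathcal M\ge|U|^2/(2\pi)$. Hence some orbit has mean at least

$$
\mathcal M/|U|\ge\sqrt{\mathcal M/(2\pi)} .
$$

We may start this orbit in the disk. It therefore suffices to construct $S$ and $U$ for which **$\mathcal M/r_0^4$ is arbitrarily large**.

### A.2 The case where $\det(\gamma,\gamma')$ vanishes somewhere on a piece

Let $n$ be the largest order of a zero of $\gamma$ on any piece, with $n=0$ if there is no zero. Put $\nu=\max(n,1)$ and

$$
K_0(v)=\int e^{-(v\cdot\gamma)^2}dz .
$$

*A direction of fast decay.* For all but finitely many unit vectors $e$, every zero of $e\cdot\gamma$ has order at most $\nu$. To see this, first exclude, at each zero of $\gamma$, the normals to its first nonzero derivative. A multiple zero of $e\cdot\gamma$ at a point where $\gamma\ne0$ requires $\det(\gamma,\gamma')=0$ and $e\perp\gamma$. On each piece the determinant either has finitely many zeros or vanishes identically, and in the latter case $\gamma$ stays on one line through the origin. So only finitely many further directions are excluded. For any remaining $e$,

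$$
K_0(\rho e)\le C\rho^{-1/\nu}.\tag{17}
$$

*A direction of slow decay.* There are a point $z_0$ of a piece and an orthonormal frame $e_1,e_2$ such that, on that piece,

$$
|e_1\cdot\gamma|\le C|z-z_0|^n,\qquad|e_2\cdot\gamma|\le C|z-z_0|^{\nu+1}.
$$

If $n\ge1$, take a zero $z_0$ of order $n$ and $e_1$ parallel to $\gamma^{(n)}(z_0)$. If $n=0$, take a zero $z_0$ of the determinant and $e_1$ parallel to $\gamma(z_0)$. Integrating over $|z-z_0|\le s$ shows that, for small $s$,

$$
K_0\ge2c_0s\quad\text{on the rectangle }\ |v\cdot e_1|\le s^{-n},\ \ |v\cdot e_2|\le s^{-\nu-1}.
$$

*The orbits.* Take $S(u)=e^{-u^2}-\epsilon u^2$, with $\epsilon>0$ so small that $K=K_0-\epsilon|v|^2$ exceeds $c_0s$ on this rectangle. Away from the origin $K$ has a negative radial derivative, and $K\to-\infty$ at infinity. Hence $U=\{K>c_0s\}\setminus\{0\}$ is a bounded union of periodic orbits that encircle the origin.

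By (17), each of these orbits crosses the ray through $e$ at a radius at most $r_0=Cs^{-\nu}$. The rectangle gives $\mathcal M\ge c_0s^{-n-3(\nu+1)}$. Since $n\ge\nu-1$,

$$
\mathcal M/r_0^4\ge c_0s^{\nu-n-3}\ge c_0s^{-2}.
$$

This tends to infinity as $s\to0$.

### A.3 The case where $\det(\gamma,\gamma')$ has no zero on any piece

Now $\gamma$ and $\gamma'$ never vanish. For an orthonormal frame $e_1,e_2$, write $\gamma_i=e_i\cdot\gamma$. The zeros of $\gamma_2$ are simple and finite in number, and $\gamma_1\ne0$ at each of them.

Near such a zero, choose the sign for which $\pm\gamma_1>0$, and use $u=\pm\gamma_2$ as a parameter. Then

$$
\pm\gamma=(a(u),u),\qquad |dz|=\varrho(u)\,|du|,
$$

where $a$ and $\varrho$ are analytic and positive near $u=0$. Each side of the zero that belongs to the piece gives a *half-arc*. We call it positive if $u\ge0$ on it, and negative if $u\le0$.

For each germ $a$ that occurs, let $\varrho_a$ be the sum of the densities $\varrho$ of its positive half-arcs, minus the sum for its negative half-arcs.

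**Step 1: for some frame, some $\varrho_a$ is not identically zero.**

Let $\mathcal S$ be the compact set formed by the points $\pm\gamma(z)$ on all pieces. It does not contain the origin. Take one piece, with left end $z_0$, and extend $\gamma$ from it to $\mathbb R$ as a polynomial. The extension is nonconstant and hence unbounded. So there is a largest $z_*>z_0$ with $\gamma([z_0,z_*])\subset\mathcal S$.

Choose $e_1=\gamma(z_*)/|\gamma(z_*)|$. Near $\gamma(z_*)$, the set $\mathcal S$ is a finite union of half-arcs. One of them, with germ $a$, contains $\gamma(z)$ for a sequence $z\uparrow z_*$. By analyticity, $\gamma_1(z)=a(\gamma_2(z))$ for all $z$ near $z_*$.

If $\varrho_a$ vanished identically, this germ would have both a positive and a negative half-arc. Then $\mathcal S$ would contain the whole graph of $a$ near $u=0$, and so would contain $\gamma(z)$ for $z$ slightly larger than $z_*$. This contradicts the choice of $z_*$. We use this frame from now on.

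**Step 2: the choice of $S$.**

For a smooth function $\psi$, consider the Taylor expansion at $u=0$,

$$
\sum_a\varrho_a(u)\,\psi(a(u))\sim\sum_{j\ge0}u^jD_j\psi .\tag{18}
$$

Each $D_j$ is a distribution supported at the finitely many points $a(0)>0$.

Not all $D_j$ vanish. Otherwise the left side of (18), which is analytic for polynomial $\psi$, would vanish near $0$ for every such $\psi$. Distinct germs take distinct values at small $u\ne0$, so interpolation would force every $\varrho_a$ to vanish, contrary to Step 1.

Let $l$ be the least index with $D_l\ne0$. The distribution $\psi\mapsto D_l[s\psi'(s)]$ has order exactly one more than $D_l$, so the two are linearly independent. We can therefore choose $\Gamma\in C_c^\infty(0,\infty)$ such that

$$
\chi(x):=D_l[\Gamma(x\,\cdot)]\qquad\text{satisfies}\qquad \chi(1)=0,\quad \chi'(1)=1 .
$$

Here and below $x$ denotes a real number close to $1$. Define

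$$
S_0(u)=\frac{(-1)^{l+1}}{l!}\,\Gamma^{(l+1)}(|u|),\qquad K_0(v)=\int S_0(v\cdot\gamma)\,dz .
$$

The function $S_0$ is smooth and even. It is the $(l+1)$-th derivative of a compactly supported smooth function, and

$$
\int_0^\infty\sigma^lS_0(y+\sigma)\,d\sigma=\Gamma(y)\qquad\text{for }y>0.\tag{19}
$$

**Step 3: asymptotics in a strip.**

We claim that, as $\rho\to\infty$,

$$
K_0(xe_1+\rho e_2)=\rho^{-l-1}\chi(x)+O(\rho^{-l-2}),\tag{20}
$$

uniformly for $x$ near $1$, and that (20) may be differentiated once in $x$.

Since $S_0$ has compact support, only points with $|\gamma_2|\le C/\rho$ contribute. Since $S_0$ is even, each half-arc contributes the integral of $S_0(xa(u)+\rho u)\varrho(u)$ over its side of $u=0$.

The integral of the same expression over both sides is $O(\rho^{-l-2})$. Indeed, each of $l+1$ integrations by parts gains a factor $O(\rho^{-1})$, and the remaining integrand is supported in an interval of length $O(\rho^{-1})$. Up to this error, the integral over a negative half-arc is thus minus the integral over $u\ge0$. With $\sigma=\rho u$ we obtain

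$$
K_0=\frac1\rho\int_0^{C}\sum_a\varrho_a(\sigma/\rho)\,S_0\big(xa(\sigma/\rho)+\sigma\big)\,d\sigma+O(\rho^{-l-2}),
$$

where $C$ lies beyond the support of $S_0$.

Apply (18) with $\psi(s)=S_0(xs+\sigma)$, and then use (19). This gives (20). The same argument, with $\psi(s)=sS_0'(xs+\sigma)$, gives the expansion of the derivative.

**Step 4: the orbits.**

By (20), there are $\eta\in(0,\frac12)$ and $\rho_0$ such that, for $\rho\ge\rho_0$ and $|x-1|\le\eta$,

$$
\tfrac12<\rho^{l+1}\partial_xK_0<2,\qquad\pm\rho^{l+1}K_0\big((1\pm\eta)e_1+\rho e_2\big)>\eta/4 .
$$

Given $\rho_1>2\rho_0$, take $S=S_0+\epsilon u^2$, with $\epsilon>0$ so small that $K=K_0+\epsilon|v|^2$ satisfies the same inequalities for $\rho_0\le\rho\le\rho_1$. Since $K_0$ is bounded, $K$ is proper.

For each $h$ with $|h|<\frac14\eta\rho_1^{-l-1}$, the level set $\{K=h\}$ meets this rectangle in a graph $x=x_h(\rho)$, $\rho_0\le\rho\le\rho_1$. At every $\rho\in[\rho_1/2,\rho_1]$, these graphs together cover an $x$-interval of length at least $2^{-l-3}\eta$.

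The regular values of $K$ form an open set, which has full measure by Sard's theorem. Since $\partial_xK>0$ in the rectangle, the graphs of the critical values cover zero area. For a regular value $h$, the graph lies on a periodic orbit, and this orbit meets the disk of radius $r_0=\rho_0+2$.

Let $U$ be the union of these orbits. It is open and bounded, and $\mathcal M\ge c_0\rho_1^3$, where $c_0$ and $r_0$ do not depend on $\rho_1$. Letting $\rho_1\to\infty$ completes the proof. ∎
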